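# A Zero–One Law for Posterior Dependence in Partially Exchangeable Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When several groups of observations share mixture components, how much of their dependence survives a posteriori? We answer this question for multivariate species sampling mixtures with an arbitrary law of the weights. We assume regular exponential-family components with an injective sufficient statistic, an absolutely continuous base measure, infinitely many atoms per group, proportional sample sizes, and data generated by the model. If no nontrivial linear combination of the mixing measures has finite support, the kernel mean embeddings of the group distributions become independent and Gaussian a posteriori. For continuous observations this condition is also necessary: when it fails for two groups, their posterior kernel correlation tends to one as the samples grow and then the bandwidth shrinks. For the usual hierarchical, nested and additive priors, the correlation converges in probability to the indicator of full exchangeability. The main tool is a Bernstein–von Mises theorem under the joint law of parameter and data, which requires only absolutely continuous latent coordinates whose scores have dense span. Finally, for Gaussian location mixtures with a compactly supported base measure and a shared atom, the trace-norm version of the correlation is almost surely not $\mathcal O((n_1n_2)^{-\varepsilon})$ for any $\varepsilon>0$. This contrasts with the parametric rate of the unmixed hierarchical Dirichlet process.

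*Keywords.* Bayesian Nonparametrics, Bernstein–von Mises Theorem, Borrowing of Information, Kernel Correlation, Species Sampling Mixture.

## 1 Introduction

A standard way to analyse $d$ related groups of observations is to describe each group by a mixture and let the mixtures share their components:
$$
Y_{i,j}\mid \tilde P_1,\dots,\tilde P_d\overset{\text{ind}}{\sim}P_i,\qquad 
\frac{\mathrm dP_i}{\mathrm d\nu}=f_i=\int f(\cdot\,;x)\,\mathrm d\tilde P_i(x),\qquad 
\tilde P_i=\sum_{h\ge1}\pi_{i,h}\,\delta_{\theta_h}. \tag{1}
$$
The atoms $\theta_h$ are i.i.d. from a base measure $P_0$ and independent of the weights. The vector $(\tilde P_1,\dots,\tilde P_d)$ is then a multivariate species sampling process (Franzolini et al., 2025). This class contains the hierarchical (Teh et al., 2006; Camerlenghi et al., 2019), nested (Rodríguez et al., 2008), common atoms (Denti et al., 2023) and additive (Müller et al., 2004) constructions.

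Catalano, Lavenant and Mascari (2025) asked whether multilevel models move towards or away from full exchangeability as data accumulate, and how fast. To make the question precise they introduced the kernel correlation. For the hierarchical Dirichlet process (hDP) with directly observed atoms, they proved that its posterior value is $\mathcal O((n_1n_2)^{-1/2})$ along non-degenerate data sequences. They also showed that, for species sampling priors, identifiable mixing leaves its prior value unchanged.

Their posterior analysis uses the quasi-conjugacy of the hDP and does not cover (1). There is also a reason to expect different behaviour under mixing. The atoms are never observed, so each group keeps informing the others about their locations. The next example, which follows from our results, shows that the prior correlation is a poor guide to the outcome.

**Example 1.** Take $d=2$, $f(\cdot\,;x)=\mathcal N(x,1)$, $P_0=\mathcal N(0,1)$ and a Gaussian kernel. Let $n_1=n_2\to\infty$, with data generated by the model.

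(a) Let $\pi_{1,h}=2^{-h}$ and $\pi_{2,h}=2\cdot3^{-h}$. Each of $P_1,P_2$ is a deterministic function of the other, and their prior kernel correlation is $0.98$. Their posterior kernel correlation tends to $0$ in probability, for every bandwidth.

(b) Give each group one private atom of mass $0.9$, and let them share atoms of masses $0.1\cdot2^{-h}$, $h\ge1$. The prior kernel correlation is $0.004$. The posterior kernel correlation tends to $1$ in probability if we let the sample size diverge and then the bandwidth vanish.

What separates the two cases is that in (b) the signed measure $\tilde P_1-\tilde P_2$ has finite support. We prove that linear relations of this kind are the only obstruction to asymptotic independence, whatever the law of the weights.

The proof requires the joint posterior at the scale $n^{-1/2}$. Contraction rates for hierarchical mixtures (Nguyen, 2016; Catalano et al., 2022) do not determine it. Nonparametric and semiparametric Bernstein–von Mises theorems (Castillo and Nickl, 2014; Castillo and Rousseau, 2015; Franssen et al., 2024; Rosa, 2026) work at this scale and at a fixed truth. They rely on posterior concentration and on a stability property of the prior, which are not available for arbitrary weights.

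We work instead under the joint law of parameter and data, as in the consistency theorem of Doob (1949). In that setting, Berti et al. (2009) showed that predictive and empirical distributions merge faster than $n^{-1/2}$ when the law of the sequence is absolutely continuous with respect to that of a Dirichlet sequence. Mixtures of continuous densities do not satisfy this condition.

Our argument adapts the translation step in Le Cam's almost everywhere convolution theorem (van der Vaart, 1998, Section 8.6). It leads to a Stein identity for the posterior. Rosa (2026) derives identities of this type by integrating a smooth prior density by parts, whereas here no smoothness of the prior is needed.

### Overview and Organization of the Main Results

Section 2 recalls the kernel correlation and defines what it means for a posterior to *decouple*.

In Section 3, we attach a tangent space to a general prior and show that the posterior is asymptotically Gaussian along it. The posterior decouples wherever this space is full (Theorem 1).

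In Section 4, we study model (1) under Assumptions (A1)–(A3) and proportional sample sizes. The posterior decouples on the event that the mixing measures are linearly independent modulo finitely supported measures (Theorem 2). For continuous observations it decouples nowhere else, and the kernel correlation obeys a zero–one law in the small-bandwidth limit (Theorem 3). Corollary 4 treats the standard priors.

In Section 5, we show that hDP mixtures decouple for arbitrary diverging sample sizes (Proposition 5). We then prove that, in Gaussian mixtures with bounded locations, a shared atom rules out every polynomial rate in $n_1n_2$ for the trace-norm version of the index (Theorem 6).

All proofs are in the Supplementary Material.

## 2 Preliminaries on Posterior Kernel Correlation

Let $\mathbb Y$ be a Polish space. Let $\omega$ be a latent parameter in a standard Borel space $\Omega$, with prior $Q$, which measurably determines a vector $P=(P_1,\dots,P_d)$ of probabilities on $\mathbb Y$. We do not require $\omega$ to be identifiable. Given $\omega$, the observations $Y_{i,j}\sim P_i$ are independent.

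The vector of sample sizes $n=(n_1,\dots,n_d)$ runs through a sequence with $\min_in_i\to\infty$. We write $\boldsymbol Y^{(n)}$ for the data, $\hat P_i$ for the empirical measure of group $i$, and $N=\sum_in_i$. The sequence is *balanced* if $n_i/N\to\lambda_i>0$ for every $i$.

Probabilities refer to the joint law $\mathbb P$ of $\omega$ and the observations. We say that $W_n\to W$ *in probability on an event* $\mathcal E$ if $(W_n-W)\mathbf 1_{\mathcal E}\to0$ in probability.

A kernel $k$ is a bounded, measurable, symmetric, positive-definite function whose reproducing kernel Hilbert space $\mathbb H_k$ is separable. This covers all bounded continuous kernels and the set-wise kernels $\mathbf 1_A(y)\mathbf 1_A(y')$. For a finite signed measure $\xi$, let $\mu_k(\xi)=\int k(y,\cdot)\,\mathrm d\xi(y)$ and $\|\xi\|_k=\|\mu_k(\xi)\|_{\mathbb H_k}$. For a probability $\rho$, let $\Gamma_k(\rho)$ be the covariance operator of $k(Y,\cdot)$ when $Y\sim\rho$. Its trace is
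$$
D_k(\rho)=\int k(y,y)\,\mathrm d\rho(y)-\iint k(y,y')\,\mathrm d\rho(y)\,\mathrm d\rho(y').
$$

Let $C_{ij}$ be the posterior cross-covariance operator of $\mu_k(P_i)$ and $\mu_k(P_j)$, and let $\|\cdot\|_{\rm tr}$ be the trace norm. The posterior kernel correlation of Catalano et al. (2025), and its trace-norm version, are
$$
\mathrm{Corr}_k(P_i,P_j\mid\boldsymbol Y^{(n)})=\frac{\operatorname{tr}C_{ij}}{\sqrt{\operatorname{tr}C_{ii}\operatorname{tr}C_{jj}}},\qquad
\overline{\mathrm{Corr}}_k(P_i,P_j\mid\boldsymbol Y^{(n)})=\frac{\|C_{ij}\|_{\rm tr}}{\sqrt{\operatorname{tr}C_{ii}\operatorname{tr}C_{jj}}},
$$
with $0/0=0$. We have $|\mathrm{Corr}_k|\le\overline{\mathrm{Corr}}_k\le1$, and the two indices agree when $C_{ij}$ is positive semi-definite.

**Definition 1.** Let $Z_i=\sqrt{n_i}\,\mu_k(P_i-\hat P_i)$. The posterior *decouples* on an event $\mathcal E\subset\Omega$ if the following hold in probability on $\mathcal E$, for every kernel $k$.

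* (D1) The bounded Lipschitz distance between the posterior law of $(Z_1,\dots,Z_d)$ and $\bigotimes_i\mathcal N(0,\Gamma_k(P_i))$ tends to $0$.
* (D2) $\mathbb E[Z_i\mid\boldsymbol Y^{(n)}]\to0$ in $\mathbb H_k$, and $\sqrt{n_in_j}\,C_{ij}\to\mathbf 1_{\{i=j\}}\Gamma_k(P_i)$ in trace norm.

Decoupling forces both correlations between distinct groups to vanish wherever $D_k(P_i)D_k(P_j)>0$. It also means that there is no first-order borrowing of information. The Bayes estimate of $\mu_k(P_i)$ is within $o_{\mathbb P}(n_i^{-1/2})$ of the empirical one, which ignores the other groups.

## 3 The Tangent Space of a Prior

In this section the prior is arbitrary. Let $H_\omega=\bigoplus_iL^2_0(P_i)$, where $L^2_0$ denotes centred square-integrable functions, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\mathcal H$ be the space of jointly measurable fields $u=(u^\omega)$ with $u^\omega\in H_\omega$ and $\|u\|_{\mathcal H}^2=\mathbb E\|u\|^2<\infty$. A bounded measurable function $\mathbb Y\to\mathbb R^d$ defines such a field after centring. The empirical process is
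$$
\mathbb G_nu=\sum_{i=1}^d\sqrt{n_i}\int u_i^\omega\,\mathrm d(\hat P_i-P_i).
$$
Given the data, $\mathbb G_nu$ is still random, through $\omega$.

**Definition 2.** Write $\omega=(t,\omega')$, where $t$ ranges over an open subset of $\mathbb R$ for each $\omega'$. The coordinate $t$ is *free* if:

* (F1) its conditional law given $\omega'$ is absolutely continuous;
* (F2) at $Q$-almost every $\omega$, each map $t\mapsto P_i$ is differentiable in quadratic mean, with a jointly measurable score $\ell_i^\omega$;
* (F3) there is a sequence $r_n\to\infty$ such that $n_i/r_n\to\lambda_i\in[0,\infty)$ for every group whose distribution depends on $t$.

Its *normalized score* is $g=(\sqrt{\lambda_i}\,\ell_i)_i$, with zero entries for the remaining groups.

Fix a countable family of free coordinates. The *tangent space* $T_\omega\subset H_\omega$ is the closed span of their normalized scores, and $\Pi$ is the orthogonal projection onto it.

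**Theorem 1.** *For every $u\in\mathcal H$, with $u^\perp=u-\Pi u$,*
$$
\mathbb E\Big[e^{\mathrm i\,\mathbb G_nu}-e^{-\|\Pi u\|^2/2}\,e^{\mathrm i\,\mathbb G_nu^\perp}\,\Big|\,\boldsymbol Y^{(n)}\Big]\longrightarrow0\quad\text{in }L^1(\mathbb P). \tag{2}
$$
*Moreover, the posterior decouples on the event $\{T_\omega=H_\omega\}$.*

The theorem needs no entropy bound, prior mass condition or contraction rate. The reason is the identity $\mathbb E(\mathbb G_nu)^2=\|u\|_{\mathcal H}^2$, valid for every $n$. It allows a statement about one coordinate at a time to pass to the closed span.

## 4 Detecting Full Exchangeability a Posteriori

We return to model (1), with $\omega=(\pi,\theta)$, under the following assumptions.

* (A1) The densities $f(y;x)=\exp\{x\cdot\tau(y)-A(x)\}$ form a minimal exponential family with respect to a $\sigma$-finite measure $\nu$. The natural parameter space $\mathbb X\subset\mathbb R^p$ is open, and $\tau$ is injective.
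* (A2) The atoms are i.i.d. from a probability $P_0$ on $\mathbb X$ with a Lebesgue density, and are independent of the weights.
* (A3) Almost surely, each sequence $(\pi_{i,h})_h$ sums to one and has infinitely many positive terms.

Assumption (A1) covers Gaussian components in any dimension, with known or unknown covariance, as well as gamma, beta and Poisson components. Apart from (A3), the law of the weights is unrestricted.

A kernel is *non-degenerate* if $y\mapsto k(y,\cdot)$ is not $\nu$-a.e. constant. Equivalently, $D_k(\rho)>0$ for every probability $\rho$ equivalent to $\nu$. Every injective kernel is non-degenerate.

**Definition 3.** With $\pi_h=(\pi_{1,h},\dots,\pi_{d,h})$, the *tail span* of the weights is
$$
V=\bigcap_{m\ge1}\operatorname{span}\{\pi_h:h\ge m\}\subset\mathbb R^d .
$$
We write $\mathcal I$ for the event $\{V=\mathbb R^d\}$.

The spans decrease and therefore stabilize. Hence $a\perp V$ if and only if $a\cdot\pi_h=0$ for all large $h$, that is, if and only if $\sum_ia_i\tilde P_i$ has finite support. For two groups, $\mathcal I$ fails exactly when the two weight sequences are eventually proportional.

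**Theorem 2.** *Assume (A1)–(A3) and balanced sample sizes. Then the posterior decouples on $\mathcal I$. Moreover, for every non-degenerate kernel $k$ and $i\ne j$:*

*(i) $\overline{\mathrm{Corr}}_k(P_i,P_j\mid\boldsymbol Y^{(n)})\to0$ in probability on $\mathcal I$;*

*(ii) $\mathrm{Corr}_k(P_i,P_j\mid\boldsymbol Y^{(n)})\to1$ in probability on $\{\tilde P_i=\tilde P_j\}$.*

For a single exponential-family mixture, it is classical that completeness makes the tangent space full when the mixing measure may be perturbed freely (van der Vaart, 1998, Section 25.5). Here only the atoms may move, and moving one atom moves all the groups at once. Nevertheless, these joint perturbations approximate every perturbation of a single group, because the atoms are independent of the weights.

For the converse, call a family of kernels $(k_\sigma)_{\sigma>0}$ *localizing* if $k_\sigma(y,y)=1$ and $k_\sigma(y,y')\to0$ as $\sigma\to0$ whenever $y\ne y'$. Gaussian and Laplace kernels with bandwidth $\sigma$ are examples. So is $\exp\{-|\tau(y)-\tau(y')|^2/\sigma^2\}$, on a general $\mathbb Y$.

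**Theorem 3.** *Assume (A1)–(A3), balanced sample sizes, and that $\nu$ is atomless. Let $(k_\sigma)$ be localizing, and let $R_{\sigma,n}$ be the $d\times d$ matrix with entries $\mathrm{Corr}_{k_\sigma}(P_i,P_j\mid\boldsymbol Y^{(n)})$. Then*
$$
\lim_{\sigma\to0}\ \limsup_n\ \mathbb E\,\big|\det R_{\sigma,n}-\mathbf 1_{\mathcal I}\big|=0 .
$$
*For $d=2$,*
$$
\lim_{\sigma\to0}\ \limsup_n\ \mathbb E\,\big|\mathrm{Corr}_{k_\sigma}(P_1,P_2\mid\boldsymbol Y^{(n)})-\mathbf 1_{\mathcal I^c}\big|=0 .
$$
*In particular, for any $d$, the posterior decouples on an event $\mathcal E$ if and only if $\mathcal E\subset\mathcal I$ up to a null set.*

Under the common priors, eventually proportional weights occur only when the two mixing measures coincide. No limit in the bandwidth is then needed.

**Corollary 4.** *Let $d=2$, and assume (A1), (A2) and balanced sample sizes. Let $(\tilde P_1,\tilde P_2)$ be one of the following:*

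* *a hierarchical Dirichlet or Pitman–Yor process, with discounts in $[0,1)$;*
* *a nested Dirichlet process or a common atoms model;*
* *an additive Dirichlet process whose private components have positive mass.*

*Then, for every non-degenerate kernel $k$,*
$$
\mathrm{Corr}_k(P_1,P_2\mid\boldsymbol Y^{(n)})\longrightarrow\mathbf 1_{\{\tilde P_1=\tilde P_2\}}\quad\text{in probability.}
$$

**Remark 1.** Some restriction on the sample sizes is needed for decoupling on $\mathcal I$. In Example 1(a), $P_1$ is a function of $P_2$. If $n_2$ grows fast enough relative to $n_1$, then $n_1\operatorname{tr}C_{11}\to0$ and (D2) fails.

## 5 Hierarchical Dirichlet Process Mixtures

When each group has its own free weights, the sample sizes need not be balanced.

**Proposition 5.** *Assume (A1) and (A2). Let $\pi_{i,h}=J_{i,h}/\sum_lJ_{i,l}$, where the $J_{i,h}$ are positive and summable. Suppose that, given a further latent variable, they are independent with Lebesgue densities. Then the posterior decouples on all of $\Omega$, along every sequence with $\min_in_i\to\infty$.*

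The hDP has this form, with $J_{i,h}\sim\mathrm{Gamma}(c\beta_h,1)$ given the weights $(\beta_h)$ of the root measure.

We now consider the speed of convergence. For the unmixed hDP, the computation behind Theorem 18 of Catalano et al. (2025) shows that $C_{12}$ is a positive multiple of the posterior covariance operator of the embedded root measure. Their pathwise bound $\mathcal O((n_1n_2)^{-1/2})$ is therefore also a bound on $\overline{\mathrm{Corr}}_k$. After mixing, no bound of this form holds.

**Theorem 6.** *Let $d=2$ and $f(\cdot\,;x)=\mathcal N(x,1)$. Let $\tilde P_1,\tilde P_2$ be any random probabilities on a bounded interval $[-M,M]$ that almost surely have a common atom, with $\mathbb E[\tilde P_1]$ atomless. Let $k$ be a Gaussian or Laplace kernel. Then, almost surely, for every $\varepsilon>0$,*
$$
\limsup_{\min(n_1,n_2)\to\infty}\ (n_1n_2)^{\varepsilon}\ \overline{\mathrm{Corr}}_k(P_1,P_2\mid\boldsymbol Y^{(n_1,n_2)})=\infty .
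$$

Both results apply to hDP mixtures of $\mathcal N(x,1)$ whose base measure has a compactly supported density. The idea behind Theorem 6 is that a shared atom makes the joint prior singular with respect to the product of its marginals. Polynomial decay would make the total effect of one sample on predictions for the other too small to produce this singularity.

**Remark 2.** The upper limit in Theorem 6 runs over all pairs $(n_1,n_2)$, as does the bound for the unmixed hDP. The theorem does not exclude faster decay along a particular sequence, such as $n_1=n_2$. Nor does it exclude cancellations in the signed index $\mathrm{Corr}_k$.

## 6 Discussion

For the mixtures of Section 4, with continuous observations and balanced samples, asymptotic independence a posteriori is decided by the tail span of the weights. The prior kernel correlation is instead governed by the largest weights, which explains Example 1. Two models calibrated to the same prior correlation can thus behave in opposite ways in large samples. Conversely, the priors of Corollary 4 all lead to the same first-order inference on bounded linear functionals whenever the two mixing measures differ. This is compatible with gains from borrowing in small samples or in density estimation.

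Our results concern data generated by the model. The convergence statements also hold when the truth is drawn from a law absolutely continuous with respect to the prior, but they make no claim about a prescribed truth. The exact speed of decoupling along balanced sequences remains open.

---

# Supplementary Material

We write $\mathbb E_n$ and $\mathrm{Var}_n$ for posterior moments, and $\mathbb E_\omega$ for expectation given $\omega$. The constant $C$ may change from line to line. Measures dominated by $\nu$ are identified with their densities.

For a function $e$, let $e^{[i]}$ be the vector with $e$ in position $i$ and zeros elsewhere. If $(e_l)$ is an orthonormal basis of $\mathbb H_k$, then each $e_l$ is bounded, and
$$
\langle Z_i,e_l\rangle_{\mathbb H_k}=-\mathbb G_ne_l^{[i]},\qquad D_k(\rho)=\sum_l\mathrm{Var}_\rho(e_l).
$$
Since $\mathbb E_\omega\|Z_i\|_{\mathbb H_k}^2\le\sup_yk(y,y)$, the bounded differences inequality gives
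$$
\sup_n\mathbb E\|Z_i\|_{\mathbb H_k}^r<\infty\qquad\text{for all }r\ge1. \tag{SM1}
$$

## SM1 Examples

*Example 1.* The weights are deterministic. By Proposition 4 of Franzolini et al. (2025) and Corollary 15 of Catalano et al. (2025), the prior kernel correlation is
$$
\frac{\sum_h\pi_{1,h}\pi_{2,h}}{\big(\sum_h\pi_{1,h}^2\sum_h\pi_{2,h}^2\big)^{1/2}}.
$$
This equals $2\sqrt6/5$ in (a) and $1/244$ in (b).

In (a), each $P_i$ determines $\tilde P_i$ by deconvolution, and the distinct weights label the atoms. So each $P_i$ determines the other. The ratios $\pi_{1,h}/\pi_{2,h}$ are all different, hence $V=\mathbb R^2$ and Theorem 2 applies. In (b), $V$ is spanned by $(1,1)$ and Theorem 3 applies.

## SM2 Proofs of the Statements

### Proof of Theorem 1

We first record a localization argument, of the kind used by Berti et al. (2009).

**Lemma SM1.** *Let $b$ be a bounded function of $\omega$, and let $\bar b=\mathbb E[b\mid P]$. Let $(W_n)$ be uniformly integrable, with $W_n$ a function of $(P,\boldsymbol Y^{(n)})$. Then $\mathbb E_n[bW_n]-\bar b\,\mathbb E_nW_n\to0$ in $L^1$. In particular, $\mathbb E_nb\to\bar b$.*

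*Proof.* Given $P$, the data are independent of $\omega$, so we may replace $b$ by $\bar b$. The vector $P$ is almost surely a function of the infinite array of observations. Since $\min_in_i\to\infty$, martingale convergence gives $\mathbb E_n\bar b\to\bar b$ in $L^2$. The difference in the statement equals
$$
\mathbb E_n[(\bar b-\mathbb E_n\bar b)W_n]+(\mathbb E_n\bar b-\bar b)\,\mathbb E_nW_n .
$$
Both terms vanish in $L^1$ by uniform integrability. ∎

Fix complex-valued statistics $\psi_n=\psi_n(\boldsymbol Y^{(n)})$ with $|\psi_n|\le1$. For $g,u\in\mathcal H$, define
$$
S_n(g,u)=\mathbb E\Big[\psi_n\,e^{\mathrm i\,\mathbb G_nu}\big(\mathbb G_ng-\mathrm i\langle g,u\rangle\big)\Big].
$$

*Step 1: one coordinate.* Let $g$ be the normalized score of a free coordinate $t$, and let $u$ be a fixed bounded function. Let $b(\omega)$ be bounded and such that $\|g\|$ is bounded on $\{b\ne0\}$. We show that $S_n(bg,u)\to0$.

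Fix $\varepsilon\in(0,1)$ and put $\omega_n=(t+\varepsilon/\sqrt{r_n},\omega')$. Let $\Phi_n(\omega)=\mathbb E_\omega[\psi_ne^{\mathrm i\,\mathbb G_nu}]$, extended by zero outside $\Omega$. Let $q(t,\omega')$ be the product of $b$ and the conditional density in (F1), and let $Q'$ be the law of $\omega'$. A change of variable and the continuity of translations in $L^1$ give
$$
\big|\mathbb E\big[b\,(\Phi_n(\omega_n)-\Phi_n(\omega))\big]\big|\le\iint\big|q(t-\varepsilon/\sqrt{r_n},\omega')-q(t,\omega')\big|\,\mathrm dt\,\mathrm dQ'(\omega')\longrightarrow0. \tag{SM2}
$$

Now fix $\omega$ satisfying (F2), with $b(\omega)\neq0$. Let $L_n$ be the likelihood ratio of the data at $\omega_n$ with respect to $\omega$. By local asymptotic normality (van der Vaart, 1998, Theorem 7.2),
$$
\log L_n=\varepsilon\,\mathbb G_ng-\tfrac12\varepsilon^2\|g\|^2+o_{\mathbb P_\omega}(1).
$$
The limit law of $L_n$ has mean one. Hence $(L_n)$ is uniformly integrable, and the mass of the singular part tends to zero. Differentiability in quadratic mean also gives
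$$
\sum_i\sqrt{n_i}\int u_i\,\mathrm d(P_i^{\omega_n}-P_i^\omega)\to\varepsilon\langle g,u\rangle .
$$
It follows that
$$
\Phi_n(\omega_n)=\mathbb E_\omega\big[\psi_n\,e^{\mathrm i\,\mathbb G_nu}\,e^{-\mathrm i\varepsilon\langle g,u\rangle}L_n\big]+o(1).
$$
Let $W$ be the sum of a $\mathcal N(0,\|g\|^2)$ variable and the constant $-\mathrm i\langle g,u\rangle$. By uniform integrability,
$$
\begin{aligned}
&\limsup_n\Big|\Phi_n(\omega_n)-\Phi_n(\omega)-\varepsilon\,\mathbb E_\omega\big[\psi_ne^{\mathrm i\,\mathbb G_nu}(\mathbb G_ng-\mathrm i\langle g,u\rangle)\big]\Big|\\
&\qquad\le \mathbb E_\omega\big|e^{\varepsilon W-\varepsilon^2\|g\|^2/2}-1-\varepsilon W\big|\le C\varepsilon^2 .
\end{aligned}
$$
Here $C$ depends only on the bounds on $\|g\|$ and $u$. The expression inside the upper limit is bounded on $\{b\ne0\}$, uniformly in $n$. The reverse Fatou lemma and (SM2) therefore give $\limsup_n|S_n(bg,u)|\le C\varepsilon$. Since $\varepsilon$ is arbitrary, the claim follows.

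*Step 2: closure.* Call $u$ *simple* if $u=\sum_l\mathbf 1_{A_l}(\omega)u_l$ for a finite partition $(A_l)$ of $\Omega$ and bounded functions $u_l$. Simple fields are dense in $\mathcal H$. For simple $u$, Step 1 gives
$$
S_n(bg,u)=\sum_lS_n(b\mathbf 1_{A_l}g,u_l)\to0 .
$$
By the Cauchy–Schwarz inequality, for any fields $g,u,u'$,
$$
\begin{aligned}
|S_n(g,u)-S_n(g,u')|&\le\big(\operatorname{ess\,sup}\|g\|\big)\,(2+\|u'\|_{\mathcal H})\,\|u-u'\|_{\mathcal H},\\
|S_n(g,u)|&\le\|g\|_{\mathcal H}\,(1+\|u\|_{\mathcal H}).
\end{aligned}
$$
The first bound extends Step 1 to all $u\in\mathcal H$. The second bound and linearity extend it to all first arguments in the closed span of the fields $bg$ of Step 1.

This closed span contains every field that belongs to $T_\omega$ almost surely. Indeed, project such a field onto the first $m$ normalized scores. The coefficients are measurable by the Gram–Schmidt procedure, and the projections converge in $\mathcal H$ as $m\to\infty$. It remains to restrict each projection to an event on which the coefficients and the norms of the scores are bounded. We have proved
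$$
S_n(g,u)\to0\qquad\text{for all }g,u\in\mathcal H\text{ with }g\in T_\omega\text{ a.s.} \tag{SM3}
$$

*Step 3: proof of (2).* Let $g=\Pi u$. For $r\in[0,1]$, set
$$
b_r=e^{-(1-r^2)\|g\|^2/2},\qquad \chi_n(r)=\mathbb E\big[\psi_n\,b_r\,e^{\mathrm i\,\mathbb G_n(u^\perp+rg)}\big].
$$
Since $\langle g,u^\perp+rg\rangle=r\|g\|^2$, differentiation gives
$$
\chi_n'(r)=\mathrm i\,S_n(b_rg,\,u^\perp+rg).
$$
This derivative is uniformly bounded and tends to zero by (SM3). Hence $\chi_n(1)-\chi_n(0)\to0$. Choosing $\psi_n$ as the conjugate phase of the conditional expectation in (2) proves (2).

*Step 4: moments.* For each $u\in\mathcal H$, the variables $(\mathbb G_nu)^2$ are uniformly integrable. This follows from bounded fourth moments when $u$ is simple, and in general from $\mathbb E(\mathbb G_nu-\mathbb G_nu')^2=\|u-u'\|_{\mathcal H}^2$. We claim that
$$
\mathbb E_n[\mathbb G_n\Pi u]\to0\ \text{ in }L^2,\qquad 
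\mathbb E_n\big[(\mathbb G_nu)^2-\|\Pi u\|^2-(\mathbb G_nu^\perp)^2\big]\to0\ \text{ in }L^1. \tag{SM4}
$$
The first statement follows from $S_n(\Pi u,0)\to0$ and uniform integrability. For the second, apply (2) to $ru$, take real parts and multiply by $-2/r^2$. By uniform integrability, the resulting integrand converges in $L^1$ to the one in (SM4) as $r\to0$, uniformly in $n$.

From (SM4) we obtain
$$
\mathrm{Var}_n(\mathbb G_nu)=\mathbb E_n\|\Pi u\|^2+\mathrm{Var}_n(\mathbb G_nu^\perp)+o_{\mathbb P}(1). \tag{SM5}
$$

*Step 5: decoupling.* Let $\mathcal E=\{T_\omega=H_\omega\}$. This event is measurable, since it can be tested on countably many bounded functions. For a bounded function $u$, apply (2) and (SM4) to $\mathbf 1_{\mathcal E}u$. We get $\mathbb E_n[\mathbf 1_{\mathcal E}W_n]\to0$ for each of
$$
W_n=e^{\mathrm i\,\mathbb G_nu}-e^{-\|u\|^2/2},\qquad W_n=\mathbb G_nu,\qquad W_n=(\mathbb G_nu)^2-\|u\|^2 .
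$$
Almost surely on $\mathcal E$ we have $\mathbb P(\mathcal E\mid P)>0$. Lemma SM1 therefore shows that, in probability on $\mathcal E$,
$$
\mathbb E_ne^{\mathrm i\,\mathbb G_nu}\to e^{-\|u\|^2/2},\qquad \mathbb E_n\mathbb G_nu\to0,\qquad \mathbb E_n(\mathbb G_nu)^2\to\|u\|^2 .
$$

Take $u$ in the span of the $e_l^{[i]}$ with $l\le L$. By polarization, (D2) holds for the projections of the $Z_i$ on their first $L$ coordinates. So does (D1). Indeed, by Fubini's theorem, every subsequence has a further subsequence along which, almost surely on $\mathcal E$, the posterior characteristic functions converge Lebesgue-almost everywhere. This implies weak convergence.

Finally,
$$
\mathbb E\sum_{l>L}\langle Z_i,e_l\rangle_{\mathbb H_k}^2=\mathbb E\sum_{l>L}\mathrm{Var}_{P_i}(e_l),
$$
which does not depend on $n$ and vanishes as $L\to\infty$. This controls the truncation error in the bounded Lipschitz distance and in the mean. It also controls the error in trace norm, because $\|\mathbb E_n[X\otimes X']\|_{\rm tr}^2\le\mathbb E_n\|X\|^2\,\mathbb E_n\|X'\|^2$ for random elements $X,X'$ of $\mathbb H_k$. ∎

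### Proof of Theorem 2

We use the $p$ coordinates of every atom as free coordinates, with $r_n=N$. Condition (F1) follows from (A2), and (F3) from balance.

To check (F2), let $\partial_q$ denote differentiation in the $q$-th coordinate of the parameter. As a function of that coordinate of $\theta_h$, the density $f_i$ is positive and smooth. The integrand of its Fisher information satisfies
$$
\frac{\pi_{i,h}^2\,(\partial_qf(\cdot\,;\theta_h))^2}{f_i}\le\frac{(\partial_qf(\cdot\,;\theta_h))^2}{f(\cdot\,;\theta_h)} .
$$
The integral of the right-hand side is finite and continuous in $\theta_h$. By generalized dominated convergence, so is the Fisher information. Lemma 7.6 of van der Vaart (1998) now gives (F2), with $\ell_i=\pi_{i,h}\,\partial_qf(\cdot\,;\theta_h)/f_i$.

**Lemma SM2.** *Almost surely, the following holds. If $u\in H_\omega$ is orthogonal to $T_\omega$ and $v\in V$, then $\sum_i\sqrt{\lambda_i}\,v_iu_i$ is $\nu$-a.e. constant.*

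*Proof.* Condition on the weights. Recall that $\pi_h\in V$ for all large $h$.

We first build a basis of $V$, starting from $V_0=\{0\}$. Suppose $V_{j-1}\subsetneq V$, and let $\pi_h^{(j)}$ be the component of $\pi_h$ orthogonal to $V_{j-1}$. It is nonzero for infinitely many $h$, since otherwise $V\subset V_{j-1}$. Choose an infinite set $\Lambda_j$ of indices along which $\pi_h^{(j)}/|\pi_h^{(j)}|$ converges. The limit $w_j$ is a unit vector in $V\cap V_{j-1}^\perp$. Put $V_j=V_{j-1}+\mathbb Rw_j$, and stop when $V_j=V$.

Let $S$ be the support of $P_0$ in $\mathbb X$. Consider the finitely many infinite index sets $\Lambda_j$ and $\{h:\pi_{i,h}>0\}$. By (A2), almost surely all atoms lie in $S$, and every point of $S$ is a limit point of the atoms along each of these index sets. We work on this event.

Let $u\in H_\omega$. If $\pi_{i,h}>0$, then $\int u_i^2e^{\theta_h\cdot\tau}\,\mathrm d\nu<\infty$. By Cauchy–Schwarz,
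$$
\int|u_i|\,e^{x\cdot\tau}\,\mathrm d\nu<\infty\qquad\text{whenever }2x-\theta_h\in\mathbb X .
$$
Taking $\theta_h$ close to a given point of $S$, we see that this integral is finite for all $x$ near that point. Let $U$ be the interior of the convex subset of $\mathbb X$ where it is finite for every $i$. Then $U$ is open and convex, and $S\subset U$. On $U$ the functions
$$
\Psi_i(x)=\sqrt{\lambda_i}\int u_i\,f(\cdot\,;x)\,\mathrm d\nu
$$
are real-analytic and can be differentiated under the integral sign.

Orthogonality of $u$ to the scores reads
$$
\pi_h\cdot\partial_q\Psi(\theta_h)=0\qquad\text{for all }h\text{ and }q .
$$
Suppose that $\partial_q\Psi\perp V_{j-1}$ on $S$, which is trivial for $j=1$. Then $\pi_h^{(j)}\cdot\partial_q\Psi(\theta_h)=0$. Given $x\in S$, normalize this identity and let $h\to\infty$ in $\Lambda_j$ with $\theta_h\to x$. We obtain $w_j\cdot\partial_q\Psi(x)=0$. By induction, $\partial_q\Psi\perp V$ on $S$.

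Thus, for $v\in V$, the gradient of $v\cdot\Psi$ vanishes on $S$. Since $S$ has positive Lebesgue measure, analyticity shows that $v\cdot\Psi$ equals a constant $c$ on $U$. That is,
$$
\int\Big(\sum_i\sqrt{\lambda_i}\,v_iu_i-c\Big)e^{x\cdot\tau}\,\mathrm d\nu=0\qquad\text{for all }x\in U .
$$
Uniqueness of Laplace transforms and injectivity of $\tau$ give the conclusion. ∎

On $\mathcal I$, the lemma shows that any $u\perp T_\omega$ has constant components. These vanish because they are centred. Hence $T_\omega=H_\omega$, and Theorem 1 gives decoupling on $\mathcal I$. Each $P_i$ is equivalent to $\nu$, so $D_k(P_i)>0$ and (i) follows.

For (ii), we need a lower bound on posterior variances that also holds outside $\mathcal I$. Let $K_n$ be the matrix $(N\operatorname{tr}C_{ij})_{i,j}$. Let $\kappa=\int\min_jf_j\,\mathrm d\nu$ and $\rho=\kappa^{-1}\min_jf_j$. Then $\rho$ is a probability equivalent to $\nu$ and determined by $P$.

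**Lemma SM3.** *There are almost surely positive random variables $\bar c_i$, not depending on the kernel, such that $(K_n)_{ii}\ge\bar c_i\,D_k(\rho)-o_{\mathbb P}(1)$ for every kernel $k$.*

*Proof.* Let $v$ be the orthogonal projection onto $V$ of the $i$-th basis vector of $\mathbb R^d$. By (A3), that basis vector is not orthogonal to $V$, so $v_i>0$. For a bounded function $e$, define $g\in H_\omega$ by
$$
g_j=\sqrt{\lambda_j}\,v_j\Big(e-\int e\,\mathrm d\rho\Big)\frac{\rho}{f_j}.
$$
By Lemma SM2, $g$ is orthogonal to $T_\omega^\perp$, so $g\in T_\omega$. Moreover,
$$
\langle e^{[i]},g\rangle=\sqrt{\lambda_i}\,v_i\,\mathrm{Var}_\rho(e),\qquad \|g\|^2\le\kappa^{-1}\,\mathrm{Var}_\rho(e)\sum_j\lambda_jv_j^2 .
$$
Hence $\|\Pi e^{[i]}\|^2\ge c_i\mathrm{Var}_\rho(e)$, where $c_i=\kappa\lambda_iv_i^2/\sum_j\lambda_jv_j^2\in(0,1]$. Put $\bar c_i=\mathbb E[c_i\mid P]$. By (SM5) and Lemma SM1, for every $L$,
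$$
(K_n)_{ii}\ge\sum_{l\le L}\mathrm{Var}_n\big(\mathbb G_ne_l^{[i]}\big)\ge\bar c_i\sum_{l\le L}\mathrm{Var}_\rho(e_l)-o_{\mathbb P}(1).
$$
Letting $L\to\infty$ completes the proof. ∎

Let $P'$ be a draw from the posterior, conditionally independent of $P$ given the data. Then $(P',\boldsymbol Y^{(n)})$ has the same law as $(P,\boldsymbol Y^{(n)})$. By (SM1), all moments of $\sqrt N\|P_i-P_i'\|_k$ are bounded.

Let $\hat a\in\mathbb R^d$ be a uniformly bounded statistic, and let $B$ be a measurable set of values of $P$. Then
$$
\hat a^\top K_n\hat a=\frac N2\,\mathbb E_n\Big[\mathbf 1_B(P)\mathbf 1_B(P')\,\Big\|\sum_i\hat a_i(P_i-P_i')\Big\|_k^2\Big]+o_{\mathbb P}(1)\quad\text{on }\{P\in B\}. \tag{SM6}
$$
Without the indicators this is an exact identity. They can be inserted by Cauchy–Schwarz, because $\mathbb E_n\mathbf 1_{B^c}(P)\to0$ in probability on $\{P\in B\}$.

Take $B=\{P_i=P_j\}$, $\hat a_i=1$, $\hat a_j=-1$, and all other entries zero. Then $\hat a^\top K_n\hat a\to0$ in probability on $\{P\in B\}$. Since
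$$
\hat a^\top K_n\hat a\ge2\sqrt{(K_n)_{ii}(K_n)_{jj}}\,\big(1-\mathrm{Corr}_k(P_i,P_j\mid\boldsymbol Y^{(n)})\big),
$$
Lemma SM3 gives (ii). ∎

### Proof of Theorem 3

**Lemma SM4.** *Assume (A1) and (A2), let $\nu$ be atomless, and let $m\ge1$.*

*(a) For Lebesgue-almost every $(x_1,\dots,x_m)\in\mathbb X^m$, the functions $f(\cdot\,;x_l)$ and $\partial_qf(\cdot\,;x_l)$, for $l\le m$ and $q\le p$, are linearly independent in $L^1(\nu)$.*

*(b) Fix the weights, and a set $J$ of groups such that the sequences $(\pi_{i,h})_{h>m}$, $i\in J$, are linearly independent. Then almost surely the functions in (a) with $x_l=\theta_l$, together with the $f_i$ for $i\in J$, are linearly independent.*

*Proof.* (a) Put $\tau_0=1$. It suffices to treat the functions $\tau_qe^{x_l\cdot\tau}$ for $0\le q\le p$. Let $\nu_0$ be the restriction of $\nu$ to $\{|\tau|\le r\}$, which is a finite measure. By minimality, $\tau_0,\dots,\tau_p$ are linearly independent in $L^2(\nu_0)$ for large $r$.

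We use the averaging argument from Wiener's theorem on Fourier transforms of atomless measures. Let $\zeta_1,\dots,\zeta_m$ be i.i.d. $\mathcal N(0,s^2I)$, and consider the Gram matrix of the functions $\tau_qe^{\mathrm i\zeta_l\cdot\tau}$ in $L^2(\nu_0)$. Its diagonal blocks equal a fixed positive-definite matrix. The mean square modulus of every other entry is at most
$$
C\iint e^{-s^2|\tau(y)-\tau(y')|^2}\,\mathrm d\nu_0(y)\,\mathrm d\nu_0(y').
$$
This vanishes as $s\to\infty$, because $\tau$ is injective and $\nu$ is atomless. So the Gram matrix is invertible for some $\zeta$. For this $\zeta$, the function
$$
x\mapsto\det\Big(\int\tau_qe^{x_l\cdot\tau}\,\tau_{q'}e^{-\mathrm i\zeta_{l'}\cdot\tau}\,\mathrm d\nu_0\Big)_{(l,q),(l',q')}
$$
is entire on $\mathbb C^{pm}$ and nonzero at $x=\mathrm i\zeta$. It is therefore nonzero at almost every real $x$, which proves (a).

(b) Let $W\subset L^1(\nu)$ be a finite-dimensional subspace. Applying (a) with $\dim W+1$ points shows that $\{x:f(\cdot\,;x)\in W\}$ is Lebesgue-null.

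Choose indices $h_j>m$, for $j\in J$, such that the matrix $(\pi_{i,h_j})_{i,j\in J}$ is invertible. An invertible linear transformation turns $(f_i)_{i\in J}$ into $(f(\cdot\,;\theta_{h_j})+\varrho_j)_{j\in J}$, where the remainders $\varrho_j$ involve only the other atoms. Condition on those other atoms. Let $W$ be spanned by the $\varrho_j$ and the functions in (a). Revealing the $\theta_{h_j}$ one at a time, we see that the $f(\cdot\,;\theta_{h_j})$ are almost surely linearly independent modulo $W$. The same is then true of the $f_i$, $i\in J$. Together with (a), this proves (b). ∎

By dominated convergence, every $w\in L^1(\nu)$ satisfies
$$
\|w\|_{k_\sigma}\le\|w\|_{L^1},\qquad \lim_{\sigma\to0}\|w\|_{k_\sigma}=0. \tag{SM7}
$$
In particular $D_{k_\sigma}(\rho)\to1$, and $k_\sigma$ is non-degenerate for small $\sigma$. Theorem 2 thus gives both limits on $\mathcal I$. It remains to treat $\mathcal I^c$.

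*Step 1: a finite-dimensional relation.* On $\mathcal I^c$, choose a nonzero $a\perp V$ with minimal support $\{i_0\}\cup J$, normalized by $a_{i_0}=1$. Choose $m$ such that $a\cdot\pi_h=0$ for $h>m$. By minimality, $J$ satisfies the hypothesis of Lemma SM4(b). Moreover,
$$
\sum_ia_if_i=\sum_{h\le m}(a\cdot\pi_h)\,f(\cdot\,;\theta_h).
$$
Let $L\ge0$ be the number of nonzero terms on the right.

For each of the countably many types $(i_0,J,L)$, write $\gamma=(a_J,b,x)\in\mathbb R^J\times\mathbb R^L\times\mathbb X^L$. For any vector $P$ of probability densities, define
$$
F(\gamma,P)=P_{i_0}+\sum_{i\in J}a_iP_i-\sum_{l\le L}b_l\,f(\cdot\,;x_l)\in L^1(\nu).
$$
The map $F$ is twice continuously differentiable in $\gamma$, with derivatives locally bounded uniformly in $P$. Call $(\gamma,P)$ a *regular zero* if $F(\gamma,P)=0$ and $\partial_\gamma F(\gamma,P)$ is injective. By Lemma SM4(b), almost surely on $\mathcal I^c$ there are a type and a $\gamma$ such that $(\gamma,P)$ is a regular zero.

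*Step 2: the relation is locally Lipschitz in $P$.* Let $k_*(y,y')=e^{-|\tau(y)-\tau(y')|^2}$. Its embedding is injective on finite signed measures. Hence
$$
\Delta(P,P')=\sum_i\|P_i-P_i'\|_{k_*}
$$
is a separable metric. As a map into $\mathbb H_{k_*}$, the derivative $\partial_\gamma F$ is jointly continuous in $(\gamma,P)$. So every regular zero has a neighbourhood $U\times O$, with $U$ a compact ball and $O$ open, on which
$$
\|F(\gamma,P)-F(\gamma',P)\|_{k_*}\ge c\,|\gamma-\gamma'|\qquad\text{for some }c>0.
$$

Let $B$ be the set of $P\in O$ such that $F(\gamma,P)=0$ for some $\gamma\in U$. It is relatively closed in $O$. If $(\gamma,P)$ and $(\gamma',P')$ are zeros in $U\times O$, then
$$
F(\gamma',P)-F(\gamma,P)=F(\gamma',P)-F(\gamma',P')=\sum_ia_i'(P_i-P_i'). \tag{SM8}
$$
Here $a'_{i_0}=1$, and $a'_i=0$ outside $\{i_0\}\cup J$. It follows that $|\gamma-\gamma'|\le C\Delta(P,P')$. Thus the zero $\gamma=\gamma(P)$ is unique and is a Lipschitz function on $B$.

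By separability, countably many events $\{P\in B\}$ cover $\mathcal I^c$ up to a null set. It is enough to prove the limits on each of them.

*Step 3: a direction of small posterior variance.* Fix $B$. For $P\in B$, let $a(P)\in\mathbb R^d$ be the coefficient vector of $\gamma(P)$. Let $\eta_\sigma(P)$ be the operator norm of $\partial_\gamma F(\gamma(P),P)$ as a map into $\mathbb H_{k_\sigma}$. Set both to zero outside $B$. By (SM7), $\eta_\sigma$ is uniformly bounded and tends to zero pointwise as $\sigma\to0$.

Taylor's formula in (SM8) gives, for $P,P'\in B$,
$$
\Big\|\sum_ia_i(P')\,(P_i-P_i')\Big\|_{k_\sigma}\le C\eta_\sigma(P)\,\Delta(P,P')+C\Delta(P,P')^2,
$$
with $C$ independent of $\sigma$.

Now let $P'$ be the posterior draw used in (SM6), and let $\hat a=\mathbb E_n[a(P)]$. By Lemma SM1 and boundedness, $\hat a-a(P')\to0$ in every $L^r$. All moments of $\sqrt N\Delta(P,P')$ are bounded. Therefore (SM6), applied to $k_\sigma$, gives
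$$
\hat a^\top K_n\hat a\le X_{\sigma,n}+o_{\mathbb P}(1)\quad\text{on }\{P\in B\},\qquad X_{\sigma,n}=C\,\mathbb E_n\big[\eta_\sigma(P)^2\,N\Delta(P,P')^2\big].
$$
By Cauchy–Schwarz and bounded convergence,
$$
\sup_n\mathbb EX_{\sigma,n}\le C\big(\mathbb E\,\eta_\sigma(P)^4\big)^{1/2}\longrightarrow0\qquad\text{as }\sigma\to0 .
$$

*Step 4: conclusion.* Put $z_i=\hat a_i\sqrt{(K_n)_{ii}}$, so that $z^\top R_{\sigma,n}z=\hat a^\top K_n\hat a$. On $\{P\in B\}$ we have $\hat a_{i_0}\to1$, and Lemma SM3 gives
$$
|z|^2\ge\bar c_{i_0}D_{k_\sigma}(\rho)-o_{\mathbb P}(1).
$$
Recall that $D_{k_\sigma}(\rho)\to1$. It follows that $z^\top R_{\sigma,n}z/|z|^2\to0$ in probability on $\{P\in B\}$, as $n\to\infty$ and then $\sigma\to0$. The eigenvalues of $R_{\sigma,n}$ lie in $[0,d]$, so its determinant tends to zero in the same sense.

For $d=2$, assumption (A3) forces the two entries of $a$ in Step 1 to have opposite signs. Choose each $U$ small enough that this holds throughout $U$. Then $z_1z_2\le0$, so
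$$
\frac{z^\top R_{\sigma,n}z}{|z|^2}\ge1-\max\big\{\mathrm{Corr}_{k_\sigma}(P_1,P_2\mid\boldsymbol Y^{(n)}),\,0\big\}.
$$
Hence the correlation tends to one. All quantities in the theorem are bounded, so the limits also hold in $L^1$.

Finally, decoupling on $\mathcal E$ implies $\det R_{\sigma,n}\to1$ in probability on $\mathcal E$ for every small $\sigma$. This forces $\mathbb P(\mathcal E\setminus\mathcal I)=0$. The converse is Theorem 2. ∎

### Proof of Corollary 4

All the listed priors satisfy (A3). By Theorem 2, it suffices to show that $\mathcal I$ holds almost surely on $\{\tilde P_1\ne\tilde P_2\}$.

*Hierarchical processes.* Suppose the group-level processes are Dirichlet or normalized stable. Then $\pi_{i,h}=J_{i,h}/\sum_lJ_{i,l}$, where given the root the $J_{i,h}$ are independent, positive and continuously distributed. The ratios $\pi_{1,h}/\pi_{2,h}$ are therefore almost surely distinct. For a Pitman–Yor process with positive discount, the law of the ranked weights is absolutely continuous with respect to that of the normalized stable process (Pitman and Yor, 1997). So the same conclusion holds.

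*Nested and additive processes.* Each group has infinitely many private atoms. For the nested process this holds on $\{\tilde P_1\ne\tilde P_2\}$. Hence $V=\mathbb R^2$.

*Common atoms model.* When the groups select different distributions, their weights are independent stick-breaking sequences. For every $h$, the ratios $\pi_{1,h+1}/\pi_{1,h}$ and $\pi_{2,h+1}/\pi_{2,h}$ are then independent and continuously distributed. They differ almost surely, so $V=\mathbb R^2$. ∎

### Proof of Proposition 5

Let $\omega$ consist of the atoms, the $J_{i,h}$ and the further latent variable. Each $J_{i,h}$ satisfies (F1). It affects only group $i$, so (F3) holds with $r_n=n_i$. Its score is
$$
\ell_i=\frac{f(\cdot\,;\theta_h)/f_i-1}{\sum_lJ_{i,l}} .
$$
This is bounded in $y$, locally uniformly in $J_{i,h}$. So (F2) follows from Lemma 7.6 of van der Vaart (1998).

If $u\perp T_\omega$, then $\int u_i\,f(\cdot\,;\theta_h)\,\mathrm d\nu=0$ for all $i$ and $h$. As in Lemma SM2, the function $x\mapsto\int u_i\,f(\cdot\,;x)\,\mathrm d\nu$ is analytic on a convex open set containing $S$. It vanishes on a dense subset of $S$, hence on $S$, hence identically. Thus $u_i=0$ for every $i$, and Theorem 1 applies. ∎

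### Proof of Theorem 6

Let $\varphi$ be the standard normal density and $w(y)=\varphi(|y|+M)$. Every Gaussian mixture with locations in $[-M,M]$ has Lebesgue density at least $w$. Let $\varphi_s$ be the density of $\mathcal N(0,s^2I)$ on $\mathbb R^2$.

The next lemma is a variant of the comparison between $\chi^2$ divergence and total variation due to Jung and Gao (2026). Their proof also uses Hermite expansions.

**Lemma SM5.** *For $s\ge1$ and $\delta\in(0,1)$ there is a constant $C$ such that every signed measure $\xi$ on $[-M,M]^2$ with total variation at most $2$ satisfies*
$$
\iint\frac{(\varphi_1*\xi)^2}{w\otimes w}\le C\,\|\varphi_s*\xi\|_\infty^{2-\delta}.
$$

*Proof.* For multi-indices $\alpha$, let $m_\alpha=\int x^\alpha\,\mathrm d\xi$, and set
$$
\mathsf M_r^2=\sum_\alpha\frac{r^{|\alpha|}m_\alpha^2}{\alpha!}.
$$
Then $\mathsf M_r^2\le4e^{2rM^2}$ for all $r>0$. Given $r>0$, choose $r'$ with $r^{1-\delta}(r')^\delta=4$. Hölder's inequality gives
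$$
\mathsf M_4\le\mathsf M_r^{1-\delta}\,\mathsf M_{r'}^{\delta}\le C\,\mathsf M_r^{1-\delta}.
$$

Let $\mathrm{He}_\alpha$ be the probabilists' Hermite polynomials. For $0<t<1$, Mehler's formula gives
$$
\sum_\alpha\frac{t^{|\alpha|}\mathrm{He}_\alpha(y)^2}{\alpha!}=\frac{e^{t|y|^2/(1+t)}}{1-t^2}\le Ce^{t|y|^2}.
$$
We have $\varphi_1*\xi=\varphi_1\sum_\alpha m_\alpha\mathrm{He}_\alpha/\alpha!$. Cauchy–Schwarz with $t=1/4$ yields
$$
(\varphi_1*\xi)^2\le C\,\mathsf M_4^2\,\varphi_1^2\,e^{|y|^2/4}.
$$
After division by $w\otimes w$ the right-hand side is integrable. So the integral in the lemma is at most $C\,\mathsf M_4^2$.

Next let $g=\varphi_s*\xi$. Then
$$
m_\alpha=s^{|\alpha|}\int\mathrm{He}_\alpha(y/s)\,g(y)\,\mathrm dy,\qquad |g(y)|\le Ce^{-|y|^2/(2s^2)+C|y|}.
$$
Minkowski's inequality and Mehler's formula with $t=\delta/2$ give
$$
\mathsf M_{t/s^2}\le C\int e^{t|y|^2/(2s^2)}|g|\le C\|g\|_\infty^{1-\delta}\int e^{t|y|^2/(2s^2)}|g|^\delta\le C\|g\|_\infty^{1-\delta}.
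$$
Combining the three bounds gives the exponent $2(1-\delta)^2$. Since $\delta$ is arbitrary and $\|g\|_\infty$ is bounded, the lemma follows. ∎

Write $(n,m)$ for the two sample sizes, and $\mathbb E_{n,m}$ for the posterior expectation. Take $f_1,f_2$ to be Lebesgue densities. Define
$$
\xi_{n,m}=\mathbb E_{n,m}[\tilde P_1\otimes\tilde P_2]-\mathbb E_{n,m}\tilde P_1\otimes\mathbb E_{n,m}\tilde P_2,\qquad 
c_{n,m}=\varphi_1*\xi_{n,m},\qquad 
\chi^2_{n,m}=\iint\frac{c_{n,m}^2}{w\otimes w}.
$$
Thus $c_{n,m}(y,y')$ is the posterior covariance of $f_1(y)$ and $f_2(y')$.

*Step 1: reduction.* Consider the functions $y\mapsto e^{-(y-a)^2/(2\sigma^2)}$, $a\in\mathbb R$. They belong to $\mathbb H_k$, with norm independent of $a$. For the Gaussian kernel, take $\sigma$ to be its bandwidth. For the Laplace kernel, $\mathbb H_k$ is the Sobolev space $H^1(\mathbb R)$ and any $\sigma$ works. Testing $C_{12}$ against two such functions gives
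$$
\|\varphi_s*\xi_{n,m}\|_\infty\le C\|C_{12}\|_{\rm tr},\qquad s^2=1+\sigma^2 .
$$

We have $n\operatorname{tr}C_{11}\le\mathbb E_{n,m}\|Z_1\|_{\mathbb H_k}^2$, and likewise for the second group. The bound (SM1) is uniform over all sample sizes. By Markov's inequality and the Borel–Cantelli lemma, $n\operatorname{tr}C_{11}$ and $m\operatorname{tr}C_{22}$ are almost surely $\mathcal O((nm)^\delta)$ for every $\delta>0$.

Suppose the upper limit in the theorem is finite for some $\varepsilon>0$. Then $\|C_{12}\|_{\rm tr}=\mathcal O((nm)^{-1/2-\varepsilon+\delta})$ as $\min(n,m)\to\infty$. For small $\delta$, Lemma SM5 gives $\chi^2_{n,m}=\mathcal O((nm)^{-1-\varepsilon})$. By a countable union, it suffices to show that
$$
\mathcal A=\big\{\chi^2_{n,m}\le K(nm)^{-1-\varepsilon}\ \text{ for all }n,m\ge n_0\big\}
$$
is a null event, for fixed $K,\varepsilon>0$ and $n_0\ge1$.

*Step 2: on $\mathcal A$, the second sample has a summable effect on prediction.* Let $\hat f_{n,m}=\mathbb E_{n,m}f_1$. For fixed $n$, this is a bounded martingale in $m$ with values in $L^2(\mathrm dy/w)$. It converges to $\hat f_{n,\infty}$, the predictive density given $n$ observations from the first group and the whole second sequence.

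By Bayes' formula,
$$
\hat f_{n,m+1}-\hat f_{n,m}=\frac{c_{n,m}(\cdot\,,Y_{2,m+1})}{(\mathbb E_{n,m}f_2)(Y_{2,m+1})}.
$$
The observation $Y_{2,m+1}$ has conditional density $\mathbb E_{n,m}f_2\ge w$. Hence the conditional mean square norm of this increment is at most $\chi^2_{n,m}$.

Multiply each increment by the indicator of $\{\chi^2_{n,m}\le K(nm)^{-1-\varepsilon}\}$. These indicators are predictable, so we again obtain martingale increments. On $\mathcal A$ nothing changes for $n,m\ge n_0$. Therefore, for $n\ge n_0$,
$$
\mathbb E\Big[\mathbf 1_{\mathcal A}\int\frac{(\hat f_{n,\infty}-\hat f_{n,n_0})^2}{w}\Big]\le Kn^{-1-\varepsilon}\sum_{m\ge n_0}m^{-1-\varepsilon}.
$$
The right-hand side is summable in $n$. Since both densities are at least $w$,
$$
\sum_n\int\Big(\sqrt{\hat f_{n,\infty}}-\sqrt{\hat f_{n,n_0}}\Big)^2<\infty\qquad\text{almost surely on }\mathcal A. \tag{SM9}
$$

*Step 3: a shared atom forbids this.* Define a second law $\mathbb P^*$ for the two infinite sequences. The second sequence keeps its law. Given the second sequence, the first is drawn from its $\mathbb P$-conditional law given only $Y_{2,1},\dots,Y_{2,n_0}$.

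Let $\mathcal G_n$ be generated by the whole second sequence and $Y_{1,1},\dots,Y_{1,n}$. The two laws agree on $\mathcal G_0$. Given $\mathcal G_n$, the observation $Y_{1,n+1}$ has density $\hat f_{n,\infty}$ under $\mathbb P$ and density $\hat f_{n,n_0}$ under $\mathbb P^*$. Both densities are positive, so the laws are equivalent on every $\mathcal G_n$.

By deconvolution, $\tilde P_i$ is a measurable function of the $i$-th sequence. Under $\mathbb P^*$, the two mixing measures are conditionally independent given $Y_{2,1},\dots,Y_{2,n_0}$. By Bayes' formula, the conditional law of $\tilde P_1$ is absolutely continuous with respect to its prior law. Since $\mathbb E[\tilde P_1]$ is atomless, any fixed point is an atom of $\tilde P_1$ with conditional probability zero. As $\tilde P_2$ has countably many atoms, a common atom has $\mathbb P^*$-probability zero. It has $\mathbb P$-probability one, so the two laws are singular.

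We now apply the theorem of Kabanov, Liptser and Shiryaev (Shiryaev, 1996, Chapter VII, §6, Theorem 4). For laws equivalent on every $\mathcal G_n$, it states that $\mathbb P\perp\mathbb P^*$ if and only if the sum of the squared Hellinger distances between their one-step conditional laws diverges $\mathbb P$-almost surely. Thus the series in (SM9) diverges almost surely, and $\mathbb P(\mathcal A)=0$. ∎
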